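\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf A short proof of the upper bound for the affine quermassintegrals of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Let $K_N$ be the symmetric convex hull of $N$ independent uniform points in an isotropic convex body in $\R^n$, where $n^2\ls N\ls e^{\sqrt n}$. Chasapis and Skarmogiannis showed that, with high probability, the normalized affine quermassintegrals of $K_N$ satisfy
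$$\Phi_{[k]}(K_N)\ls c\sqrt{n/k}.$$
We prove this directly from classical facts. The idea is to abandon the isotropic position and to normalize instead a suitably chosen exponential tilt of the uniform measure. No centroid bodies, estimates for isotropic constants or reverse Santal\'o inequality are needed. Their theorems on the cone measure (for the same range of $N$) and on beta polytopes (for $N\gr c_0^{\beta+(n+1)/2}$) follow from the same lemmas.
\end{abstract}

\section{Introduction}

For a convex body $A$ in $\R^n$ and $1\ls k\ls n$, the \textit{normalized $k$-th affine quermassintegral} of $A$ is
$$\Phi_{[k]}(A):=\vol_n(A)^{-\frac1n}\left(\int_{G_{n,k}}\vol_k(P_F(A))^{-n}\,d\nu_{n,k}(F)\right)^{-\frac1{kn}}.$$
Here $P_F$ is the orthogonal projection onto $F$, and the average is over all $k$-dimensional subspaces. Up to normalization, these quantities go back to Lutwak \cite{Lutwak}, and their affine invariance is due to Grinberg \cite{Grinberg}. The value for a Euclidean ball is of order $\sqrt{n/k}$. Paouris and Pivovarov \cite{PP} showed that this is the smallest possible order, and E.~Milman and Yehudayoff \cite{MY} showed that ellipsoids are exact minimizers. Dafnis and Paouris \cite{DP} asked whether also $\Phi_{[k]}(A)\ls c\sqrt{n/k}$, and obtained this with an extra factor $\log n$. By H\"older's inequality and a recent theorem of Paouris and Pathak \cite[Theorem~1.3]{PaPa}, the factor can be lowered to $\sqrt{\log(en/k)}$.

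The main theorem of Chasapis and Skarmogiannis \cite[Theorem~1.2]{CS} says that no extra factor is needed for the random polytope
$$K_N:=\conv\{\pm x_1,\ldots,\pm x_N\}$$
generated by $n^2\ls N\ls e^{\sqrt n}$ uniform points in an isotropic convex body. The purpose of this note is to give a simpler proof. We obtain the following form of the result. It contains the original one, in which $K$ is isotropic (hence centered) and the probability is $1-\frac2N$.

\begin{theorem}\label{th:main}
Let $K$ be a centered convex body in $\R^n$, let $n^2\ls N\ls e^{\sqrt n}$, and let $x_1,\ldots,x_N$ be independent and uniformly distributed in $K$. With probability greater than $1-\frac1{N^2}$,
$$\Phi_{[k]}(K_N)\ls c\sqrt{n/k}\qquad\text{for all }1\ls k\ls n,$$
where $c>0$ is an absolute constant.
\end{theorem}

It is enough to find a position in which the mean width of $K_N$ is at most a constant times its volume radius. In \cite{CS} the position is the isotropic one, and both quantities are evaluated. By the work of Dafnis, Giannopoulos and Tsolomitis \cite{DGT,DGT2}, they are controlled by the same parameters of the $L_q$-centroid body $Z_q(K)$, with $q$ of order $\log N$. The mean width of $Z_q(K)$ is bounded above by Paouris' theorem \cite{Paouris}. Its volume is bounded below by a theorem of Klartag and E.~Milman \cite{KM}, whose proof has two parts. First, with the help of the Bourgain--Milman inequality, the volume is expressed through the smallest covariance determinant in a family of exponential tilts of the measure. Then this determinant is compared with that of the original measure. Today one may appeal instead to the slicing theorem \cite{KL}, or to the estimates of Brazitikos \cite[Theorem~7.1]{Br}, which rest on the dimension-free Poincar\'e inequality. These results reach larger values of $q$, but they lie deeper still.

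Our observation is that the comparison of determinants is unnecessary. Since $\Phi_{[k]}$ is affinely invariant, we may give the identity covariance to \emph{the tilt with the smallest determinant}. All the determinants in the family are then at least $1$ by definition. Moreover, with high probability the barycenters of the tilts lie in $K_N$ itself, so a change of variables bounds $\vol_n(K_N)$ from below with no passage to polar bodies. The proof reduces to three inequalities for the mean norm $M(\Omega)$ of one level set $\Omega$ of the symmetrized logarithmic Laplace transform:
$$M(\Omega)\ls\frac{c}{\sqrt{\log N}},\qquad \vrad(K_N)\gr\frac1{2M(\Omega)},\qquad w(K_N)\ls5M(\Omega)\log N.$$
They are proved in Section~\ref{sec:main}. None of the results in the previous paragraph is used. The outside facts that we need are listed in Section~\ref{sec:background}, and the least elementary of them is Dvoretzky's theorem.

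Several ingredients are adapted from earlier work. Computing volumes through the gradient of the logarithmic Laplace transform is Klartag's method \cite{Klartag}. The closest source for our argument is \cite[Section~3]{KM}, where the minimizing tilt (Remark~3.9) and the stability of the level sets under tilting (Proposition~3.5) both appear. Finding one good direction in every subspace and then applying Dvoretzky's theorem is the scheme of Paouris \cite{Paouris}, and Lemma~\ref{lem:direction} is a Laplace transform version of \cite[Lemmas~3 and~4]{ALLOPT}. Gr\"unbaum's lemma was applied to tilts, in order to estimate measures of half-spaces, in \cite[Section~3]{BGP}. Lemma~\ref{lem:facets} is the facet counting argument of Dyer, F\"uredi and McDiarmid \cite{DFM}.

The two other random models of \cite{CS} take little extra work. The first uses the cone measure $\mu_K$, which is the law of the radial projection of a uniform point of $K$ onto the boundary of $K$. The next statement contains \cite[Theorem~1.3]{CS}.

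\begin{theorem}\label{th:cone}
Let $K$ be a centered convex body in $\R^n$, let $n^2\ls N\ls e^{\sqrt n}$, and let $M_N=\conv\{\pm z_1,\ldots,\pm z_N\}$, where the $z_i$ are independent with law $\mu_K$. With probability greater than $1-\frac1{N^2}$ we have $\Phi_{[k]}(M_N)\ls c\sqrt{n/k}$ for all $1\ls k\ls n$, where $c>0$ is an absolute constant.
\end{theorem}

For $\beta>-1$ and $N>n$, let $P_{N,n}^\beta$ be the convex hull of $N$ independent points with density proportional to $(1-\|x\|_2^2)^\beta$ on the Euclidean unit ball. We recover \cite[Theorem~1.4]{CS}, without the lower bound on $k$ assumed there.

\begin{theorem}\label{th:beta}
There are absolute constants $c,c_0>0$ such that, if $\beta>-1$, $N>n$ and $N\gr c_0^{\beta+\frac{n+1}2}$, then with probability greater than $1-e^{-n}$ we have $\Phi_{[k]}(P_{N,n}^\beta)\ls c\sqrt{n/k}$ for all $1\ls k\ls n$.
\end{theorem}

\section{Notation and background on convex bodies and log-concave measures}\label{sec:background}

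The Euclidean norm is $\|\cdot\|_2$, its unit ball is $B_2^n$, and $\omega_n=\vol_n(B_2^n)$. The rotation invariant probability measures on the sphere $S^{n-1}$ and on the Grassmannian $G_{n,k}$ are $\sigma$ and $\nu_{n,k}$. We write $a\lesssim b$ if $a\ls cb$ for an absolute constant $c$. Recall that $\omega_n^{1/n}$ is of order $n^{-1/2}$. The books \cite{AGA} and \cite{BGVV} are general references for this section.

A convex body $A$ is centered if its barycenter is $0$. Its support function, mean width and volume radius are
$$h_A(\xi)=\max_{x\in A}\langle x,\xi\rangle,\qquad w(A)=\int_{S^{n-1}}h_A\,d\sigma,\qquad \vrad(A)=\Big(\frac{\vol_n(A)}{\omega_n}\Big)^{1/n}.$$
By \cite{Grinberg} and homogeneity, $\Phi_{[k]}(TA)=\Phi_{[k]}(A)$ for every $T\in GL(n)$. Urysohn's inequality states that $\vrad(A)\ls w(A)$. Applying it to each $P_F(A)$, after H\"older's inequality, gives the bound used in \cite{DP}:
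\begin{equation}\label{eq:reduction}
\Phi_{[k]}(A)\ls\vol_n(A)^{-\frac1n}\int_{G_{n,k}}\vol_k(P_F(A))^{\frac1k}\,d\nu_{n,k}(F)\ls\frac{\omega_k^{1/k}w(A)}{\vol_n(A)^{1/n}}\lesssim\sqrt{n/k}\;\frac{w(A)}{\vrad(A)}.
\end{equation}

Suppose that $A=-A$. By John's theorem, some linear image of $A$ lies between $B_2^n$ and $\sqrt nB_2^n$. Let $\|\cdot\|_A$ be the norm with unit ball $A$, and let $M(A)$ and $b(A)$ be its mean and its maximum on $S^{n-1}$. Polar integration and Jensen's inequality give
\begin{equation}\label{eq:polar}
\vrad(A)=\Big(\int_{S^{n-1}}\|\theta\|_A^{-n}\,d\sigma(\theta)\Big)^{1/n}\gr\frac1{M(A)}.
\end{equation}
We need the lower estimate in V.~Milman's form of Dvoretzky's theorem \cite{Milman}; see \cite[Chapter~5]{AGA}.

\begin{theorem}[Dvoretzky--Milman]\label{th:dvoretzky}
There is an absolute constant $c_1\in(0,1)$ with the following property. If $A$ is a symmetric convex body in $\R^n$ and $m$ is an integer with $1\ls m\ls c_1n\,(M(A)/b(A))^2$, then there is $F\in G_{n,m}$ such that $\|\theta\|_A\gr M(A)/2$ for all $\theta\in S^{n-1}\cap F$.
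\end{theorem}

We use two facts about log-concave densities. Their marginals and convolutions are log-concave, by the Pr\'ekopa--Leindler inequality. Also, a log-concave probability density gives mass at least $1/e$ to every half-space containing its barycenter; this is Gr\"unbaum's lemma \cite[Lemma~2.2.6]{BGVV}.

Let $\lambda$ be the uniform probability measure on a centered convex body $K$. Its logarithmic Laplace transform and its tilts are
$$\Lambda(\xi)=\log\int e^{\langle x,\xi\rangle}\,d\lambda(x),\qquad d\lambda_\xi(x)=e^{\langle x,\xi\rangle-\Lambda(\xi)}\,d\lambda(x)\qquad(\xi\in\R^n).$$
Each $\lambda_\xi$ is a log-concave probability measure. Differentiation shows that its barycenter is $\nabla\Lambda(\xi)$ and that its covariance matrix $\Cov(\lambda_\xi)$ is the Hessian of $\Lambda$ at $\xi$. Hence $\Lambda$ is strictly convex and $\nabla\Lambda$ is injective. Jensen's inequality gives $\Lambda\gr0=\Lambda(0)$, and $\Lambda$ tends to infinity at infinity because $0$ is interior to $K$. Thus, for every $p>0$,
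$$\Omega=\Omega_p(K):=\{\xi\in\R^n:\Lambda(\xi)+\Lambda(-\xi)\ls p\}$$
is a symmetric convex body.

\section{Random convex hulls in centered convex bodies}\label{sec:main}

The first two lemmas are deterministic and provide the position of $K$.

\begin{lemma}\label{lem:direction}
Let $Y$ be a random vector in $\R^m$ with an even log-concave density $f$ and $\E\|Y\|_2^2=2m$. There is $\xi\in\R^m$ such that $\|\xi\|_2\gr\sqrt m/(8e)$ and $\E e^{\langle Y,\xi\rangle}\ls e^{2m}$.
\end{lemma}

\begin{proof}
The maximum of $f$ is $f(0)$, so Markov's inequality gives $\frac12\ls\mathbb P(\|Y\|_2\ls2\sqrt m)\ls f(0)\,\omega_m(2\sqrt m)^m$. The closure $A$ of $\{f\gr e^{-m}f(0)\}$ is a symmetric convex body. Let $r=h_A(\theta)$ be the minimum of $h_A$ on the unit sphere. Then $rB_2^m\subseteq A$, so
$$\omega_mr^m\ls\vol_m(A)\ls e^m/f(0)\ls2\omega_m(2e\sqrt m)^m,$$
and $r\ls4e\sqrt m$. Therefore $\xi:=m\theta/(2r)$ has the required length.

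Given $x\in\R^m$, put $t=\langle x,\theta\rangle/r$. We claim that
$$e^{mt}f(x)\ls e^mf(0).$$
This is clear if $t\ls1$. If $1<s<t$, then $x/s\notin A$, so $f(x)^{1/s}f(0)^{1-1/s}\ls f(x/s)\ls e^{-m}f(0)$. Thus $e^{ms}f(x)\ls f(0)$, and the claim follows as $s\to t$. By the claim and log-concavity,
$$e^{\langle x,\xi\rangle}f(x)=e^{mt/2}f(x)\ls e^{m/2}\sqrt{f(0)f(x)}\ls e^{m/2}f(x/2).$$
Integrating, we get $\E e^{\langle Y,\xi\rangle}\ls e^{m/2}2^m\ls e^{2m}$.
\end{proof}

\begin{lemma}\label{lem:position}
Let $1\ls p\ls\sqrt n$ be an integer. Every centered convex body in $\R^n$ has an invertible linear image $K$ for which $\Omega=\Omega_p(K)$ satisfies
\begin{equation}\label{eq:position}
\det\Cov(\lambda_\xi)\gr1\ \text{ for all }\xi\in\Omega\qquad\text{and}\qquad M(\Omega)\lesssim1/\sqrt p.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ minimize $\det\Cov(\lambda_\xi)$ over $\xi\in\Omega$. Applying $T\in GL(n)$ to the body replaces $\Lambda$ by $\Lambda\circ T^*$, and replaces the measures $\lambda_\xi$, $\xi\in\Omega$, by their images under $T$. All the determinants are multiplied by the same factor. Taking $T=\Cov(\lambda_\eta)^{-1/2}$, we may therefore assume that $\Cov(\lambda_\eta)=I_n$. This gives the first assertion.

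Let $X,X'$ be independent with law $\lambda_\eta$, and let $F$ be any subspace of dimension $1\ls m\ls p$. Lemma~\ref{lem:direction}, applied to $Y=P_F(X-X')$, gives $\xi\in F$ with $\|\xi\|_2\gr\sqrt m/(8e)$ and
$$\Lambda(\eta+\xi)+\Lambda(\eta-\xi)-2\Lambda(\eta)=\log\E e^{\langle X-X',\xi\rangle}\ls2m.$$
Since $\pm\xi/2$ is the midpoint of $\eta\pm\xi$ and $-\eta$, convexity yields
$$\Lambda(\xi/2)+\Lambda(-\xi/2)\ls\frac{\Lambda(\eta+\xi)+\Lambda(\eta-\xi)}2+\Lambda(-\eta)\ls m+\Lambda(\eta)+\Lambda(-\eta)\ls2p.$$
As $\Lambda(0)=0$, it follows that $\xi/4\in\Omega$. So $F$ contains a unit vector $\theta$ with $\|\theta\|_\Omega\ls32e/\sqrt m$.

The case $m=1$ says that $b(\Omega)\ls32e$. If $p\ls c_1n(M(\Omega)/b(\Omega))^2$, then the case $m=p$ and Theorem~\ref{th:dvoretzky} give $M(\Omega)\ls64e/\sqrt p$. Otherwise $M(\Omega)\lesssim\sqrt{p/n}\ls1/\sqrt p$, because $p\ls\sqrt n$.
\end{proof}

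We turn to the random points. Fix an absolute constant $N_0\gr e^4$ such that
\begin{equation}\label{eq:N0}
2N^{\sqrt N}\exp\big(-e^{-2}N^{-1/4}(N-\sqrt N)\big)\ls N^{-3}\qquad\text{for all }N\gr N_0.
\end{equation}

\begin{lemma}\label{lem:facets}
Let $N\gr\max\{n^2,N_0\}$, and let $x_1,\ldots,x_N$ be independent with an absolutely continuous law $\mu$ on $\R^n$. Let $D$ be a compact set such that $\mu(H)\gr\delta:=e^{-2}N^{-1/4}$ for every open half-space $H$ meeting $D$. Then $D\subseteq\conv\{x_1,\ldots,x_N\}$ with probability at least $1-N^{-3}$.
\end{lemma}

\begin{proof}
Almost surely the points are in general position. If their convex hull misses a point of $D$, then one of its facets separates it from that point. So some $n$ of the $x_i$ span a hyperplane, one of whose two open sides meets $D$ and contains none of the other $N-n$ points. Conditionally on a given $n$-tuple, this has probability at most $2(1-\delta)^{N-n}$. There are at most $N^n$ tuples and $n\ls\sqrt N$, so \eqref{eq:N0} completes the proof.
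\end{proof}

\begin{lemma}\label{lem:two}
Let $N\gr\max\{n^2,N_0\}$ and $p=\lfloor\frac14\log N\rfloor$. Let $K$ be a centered convex body in $\R^n$ such that $\det\Cov(\lambda_\xi)\gr1$ for all $\xi\in\Omega=\Omega_p(K)$. Then each of the inequalities
$$\text{\rm(a)}\quad\vrad(K_N)\gr\frac1{2M(\Omega)},\qquad\qquad\text{\rm(b)}\quad w(K_N)\ls5M(\Omega)\log N$$
holds with probability at least $1-N^{-3}$.
\end{lemma}

\begin{proof}
Since $\Lambda\gr0$, we have $e^\Lambda\ls e^p\ls N^{1/4}$ on $\Omega$.

(a) Let $D=\nabla\Lambda(\frac12\Omega)$. Suppose that an open half-space $H$ contains $\nabla\Lambda(\xi)$, where $\xi\in\frac12\Omega$. This point is the barycenter of $\lambda_\xi$, so Gr\"unbaum's lemma and the Cauchy--Schwarz inequality give
$$e^{-2}\ls\lambda_\xi(H)^2\ls\lambda(H)\,e^{\Lambda(2\xi)-2\Lambda(\xi)}\ls\lambda(H)\,N^{1/4}.$$
By Lemma~\ref{lem:facets}, $D\subseteq K_N$ with probability at least $1-N^{-3}$. The change of variables $x=\nabla\Lambda(\xi)$ shows that
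$$\vol_n(D)=\int_{\frac12\Omega}\det\Cov(\lambda_\xi)\,d\xi\gr\vol_n(\tfrac12\Omega),$$
and (a) follows from \eqref{eq:polar}.

(b) For $\xi\in\Omega$, bounding a maximum by a sum gives
$$\E e^{h_{K_N}(\xi)}\ls N\big(e^{\Lambda(\xi)}+e^{\Lambda(-\xi)}\big)\ls2N^{5/4}\ls N^2.$$
The ratio $w(K_N)/M(\Omega)$ is the mean of $h_{K_N}(\theta/\|\theta\|_\Omega)$ with respect to the probability measure $\|\theta\|_\Omega\,d\sigma(\theta)/M(\Omega)$. Hence, by Jensen's inequality and Fubini's theorem,
\begin{equation}\label{eq:exp}
\E\exp\big(w(K_N)/M(\Omega)\big)\ls N^2.
\end{equation}
Markov's inequality gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Almost surely $K_N$ is a symmetric convex body. If $N<N_0$, then $n$ is bounded by an absolute constant, and the estimate holds almost surely by \eqref{eq:reduction} applied in John's position.

Let $N\gr N_0$ and $p=\lfloor\frac14\log N\rfloor$, so that $1\ls p\ls\sqrt n$ and $\log N\ls8p$. Replacing $K$ by $TK$ replaces $K_N$ by $TK_N$ and does not change $\Phi_{[k]}(K_N)$. By Lemma~\ref{lem:position} we may thus assume \eqref{eq:position}. Lemma~\ref{lem:two} then shows that
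$$\frac{w(K_N)}{\vrad(K_N)}\ls10\,M(\Omega)^2\log N\lesssim\frac{\log N}p\ls8$$
with probability at least $1-2N^{-3}>1-N^{-2}$. On this event \eqref{eq:reduction} gives the result for every $k$.
\end{proof}

\section{Random polytopes generated by the cone measure}

As in \cite{CS}, we use the radial coupling from \cite{HPT}. Here it transfers the bound for the mean width as well as the bound for the volume.

\begin{proof}[Proof of Theorem~\ref{th:cone}]
Write the uniform points of $K$ as $x_i=r_iz_i$, with $0<r_i\ls1$ and $z_i$ on the boundary of $K$. By scaling, $\mathbb P(r_i\ls t,\,z_i\in B)=t^n\mu_K(B)$ for $0\ls t\ls1$. So $z_i$ has law $\mu_K$, and $r_i$ is independent of $z_i$ with mean $\frac n{n+1}\gr\frac12$. The construction commutes with linear maps, and $M_N\supseteq K_N$. As in the proof of Theorem~\ref{th:main}, we may assume that $N\gr N_0$ and that \eqref{eq:position} holds with $p=\lfloor\frac14\log N\rfloor$.

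Since $h_{K_N}(\theta)=\max_ir_i|\langle z_i,\theta\rangle|$, we have $\E\big(w(K_N)\mid z_1,\ldots,z_N\big)\gr\frac12w(M_N)$. By \eqref{eq:exp} and the conditional Jensen inequality,
$$\E\exp\big(w(M_N)/(2M(\Omega))\big)\ls N^2.$$
Markov's inequality and Lemma~\ref{lem:two}(a) now give $w(M_N)/\vrad(M_N)\ls20M(\Omega)^2\log N\lesssim1$ with probability at least $1-2N^{-3}$. We conclude by \eqref{eq:reduction}.
\end{proof}

\section{Beta polytopes}

For this model Lemma~\ref{lem:facets} is enough.

\begin{proof}[Proof of Theorem~\ref{th:beta}]
In dimension one $\Phi_{[1]}\equiv1$, so let $n\gr2$. Put $a=\beta+\frac{n+1}2$, and note that $a\gr\frac n4\gr\frac12$. The one-dimensional marginals of the beta law have density proportional to $(1-t^2)^{a-1}$ on $(-1,1)$, and $\int_{-1}^1(1-t^2)^{a-1}dt\ls\pi$. Hence every open half-space meeting $\frac12B_2^n$ has measure at least
$$\frac1\pi\int_{1/2}^1t(1-t^2)^{a-1}\,dt=\frac{(3/4)^a}{2\pi a}\gr e^{-7a}.$$
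Take $c_0=\max\{e^{28},N_0^2\}$. If $N\gr c_0^a$, then $N\gr N_0$, $N\gr e^{7n}\gr n^2$ and $e^{-7a}\gr N^{-1/4}$. By Lemma~\ref{lem:facets},
$$\tfrac12B_2^n\subseteq P_{N,n}^\beta\subseteq B_2^n$$
with probability at least $1-N^{-3}>1-e^{-n}$. On this event $w(P_{N,n}^\beta)\ls2\vrad(P_{N,n}^\beta)$, and \eqref{eq:reduction} applies.
\end{proof}

\footnotesize
\medskip

\noindent{\bf Keywords:} affine quermassintegrals, random polytopes, logarithmic Laplace transform, mean width.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 52A22, 46B06, 60D05.

\end{document}
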